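\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}

\title[Sharp stability for scalar-curvature estimation]{The sharp stability exponent for intrinsic scalar-curvature estimation}
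\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hickok and Blumberg showed that scalar curvature can be estimated from a distance matrix with small additive errors. We determine how much such errors must cost any estimator. In each dimension $n\geq3$, we construct metrics of bounded geometry on the torus that have the flat volume form, distances within $\delta$ of the flat distances, and constant scalar curvature of order $-\delta^{4/5}$. We then prove that these examples are extremal. Among manifolds of bounded geometry, changing distances by $\delta$ changes the average scalar curvature at scale $r$ by $\cO(\delta/r^3+\delta^{4/5}/r^{2/5})$, and this is sharp for all small $r$ and all $\delta\leq r^3$. If the curvature tensor is $\alpha$-H\"older, the sharp exponent $4/5$ becomes $(4+4\alpha)/(5+2\alpha)$ for $\alpha<1/2$ and $1$ for $\alpha>1/2$.
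\end{abstract}

\maketitle

\section{Introduction}

The geodesic distance $d$ on a Riemannian manifold $M$ determines the metric tensor, and with it the \emph{scalar curvature} $S\colon M\to\bR$. Passing from $d$ to $S$ requires differentiation, so it amplifies errors. This matters in data analysis, where geodesic distances are usually estimates themselves.

Hickok and Blumberg \cite{HB} estimate $S$ from the distance matrix of a finite sample by fitting a quadratic curve to ratios of ball volumes. They prove that their estimator remains consistent when each distance has an additive error of at most $\delta$, provided that $\delta$ tends to $0$ quickly enough relative to the radii of the balls. In their experiments, the favorable case is that of constant scalar curvature, where averaging over a large ball loses nothing.

In this paper, we ask how far their stability theorem can be improved if every possible estimator is allowed. We work in the class $\cM$ of closed, connected, smooth Riemannian $n$-manifolds with sectional curvature in $[-1,1]$ and injectivity radius at least $1$. When $S$ is constant, there is only one number to estimate, and round spheres suggest an error of order $\delta$. Our first theorem shows that this is too optimistic. Let $\bT=\bR^n/(10\mathbb Z)^n$, with flat metric $g_0$ and distance $d_0$.

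\begin{theoremA}[Theorem \ref{thm:example}]
Let $n\geq3$. For every sufficiently small $\delta>0$, there is a metric $g$ with $(\bT,g)\in\cM$ that has the same volume form as $g_0$, satisfies $|d_g-d_0|\leq\delta$ on $\bT\times\bT$, and has constant scalar curvature $S\leq-c\,\delta^{4/5}$. Here $c=c(n)>0$.
\end{theoremA}

Uniform samples from these two tori have the same distribution, and the flat distance matrix is a $\delta$-accurate input for both. An error of order $\delta^{4/5}$ is therefore unavoidable, whatever the sample size and even if the density is known exactly.

Our second theorem shows that no example is worse, and it covers non-constant curvature at all small scales. Let $S_r(x)$ be the average of $S$ over the ball of radius $r$ about $x$, with a fixed smooth radial weight (see \eqref{eq:average}).

\begin{theoremB}[Theorems \ref{thm:stability} and \ref{thm:sharp}]
Let $n\geq2$. There are constants $r_0,C>0$ with the following property. If $M,M'\in\cM$ have a correspondence that distorts distances by at most $\delta$, then
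\[
|S_r(x)-S'_r(x')|\leq C\Big(\frac{\delta}{r^3}+\frac{\delta^{4/5}}{r^{2/5}}\Big)
\]
for all corresponding points $x,x'$ and all $r\leq r_0$. For $n\geq3$, the bound is attained up to a constant factor for every $r\leq r_0$ and every $\delta\leq r^3$.
\end{theoremB}

\begin{remark}
The right-hand side tends to $0$ exactly when $\delta/r^3\to0$, which is part of hypothesis (6) in \cite[Theorem 4.1]{HB}. The second term comes from the nonlinearity of scalar curvature. It dominates when $r>\delta^{1/13}$.
\end{remark}

The exponent has a simple origin. A ripple in the metric with wavelength $\lambda$ and amplitude $\lambda^2$ has bounded curvature, and it can lower the mean scalar curvature by about $\lambda^2$. If its wavefronts are curved, then a geodesic follows a crest only for a length of about $\lambda^{1/2}$, so distances change by about $\lambda^{5/2}$.

Our third theorem says that half a derivative of curvature is the threshold for Lipschitz stability. Let $\cM_\alpha\subseteq\cM$ consist of the manifolds whose curvature tensor is $\alpha$-H\"older with constant $1$, let $\cM_0=\cM$, and set
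\[
\tau(\alpha):=\min\Big\{1,\frac{4+4\alpha}{5+2\alpha}\Big\}.
\]

\begin{theoremC}[Theorem \ref{thm:minimax}]
Let $n\geq3$ and $\alpha\in[0,1)\setminus\{1/2\}$. For manifolds of constant scalar curvature in $\cM_\alpha$, the smallest worst-case error in estimating $S$ from a $\delta$-accurate distance matrix of a $\delta$-dense point cloud is of order exactly $\delta^{\tau(\alpha)}$.
\end{theoremC}

\subsection*{Applications}

Hickok and Blumberg propose using the sign of $S$ to choose an embedding space. For constant scalar curvature in $\cM$, our results show that the data determine the sign when $|S|\geq C\delta^{4/5}$, and that this threshold has the right order. They also give a benchmark for estimators. Even with infinitely many points, the quadratic fit of \cite{HB} has worst-case error at least $c\,\delta^{2/5}$ (Proposition \ref{prop:fit}), which is the square root of the optimal error.

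There is also a purely geometric consequence. On manifolds in $\cM$ of bounded volume, the total scalar curvature $\int_MS\,dV$ is $4/5$-H\"older in the Gromov--Hausdorff distance, and for $n\geq3$ no larger exponent works (Corollary \ref{cor:total}).

\subsection*{Related Work}

Garc\'ia Trillos and Weber \cite{GW} and Hickok and Blumberg \cite{HB2} proved convergence for estimators based on Ollivier--Ricci curvature. Aamari and Levrard \cite{AL} obtained minimax bounds for the second fundamental form of an embedded manifold. These papers do not address the optimal dependence on errors in intrinsic distances.

The closest quantitative result that we know is due to Fefferman et al.\ \cite[Proposition 1.7 and Corollary 1.10]{FIKLN}. They showed that $\delta$-accurate distances determine a manifold of bounded geometry up to a diffeomorphism with bi-Lipschitz constant $1+\cO(\delta^{2/3})$, and the quantity $\delta/r^3$ appears as the curvature bound in their reconstruction theorem. Even a Lipschitz dependence of curvature on the metric tensor would give only $\delta^{2/3}$ by this route. Lebedeva and Petrunin \cite{LP} proved weak convergence of curvature, without a rate, for noncollapsing sequences with a lower sectional-curvature bound. Mazurowski and Yao \cite{MY} and Lee \cite{Lee} quantified Gromov's theorem that lower bounds on $S$ pass to $C^0$ limits. Their estimates are one-sided, have exponent $1/2$ in the $C^0$ distance between metric tensors, and need no sectional-curvature bound on the perturbed metric. For a two-sided estimate some such bound is necessary, by work of Lohkamp \cite{Lohkamp}. We are not aware of an earlier upper or lower bound with exponent $4/5$.

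Our proofs borrow several ideas. The effect of transverse, trace-free waves on averaged curvature is the ``backreaction'' of general relativity \cite{Isaacson,Burnett}. Our charts are a variant of the almost linear coordinates of Jost and Karcher \cite{JK}. Linearizing distances to a ray transform, removing a potential part, and using ellipticity of the normal operator is the standard approach to boundary rigidity \cite{Sharafutdinov,SU}. The pseudodifferential version of this approach uses many derivatives of the metric (see \cite{IKL}), so we prove the local estimate that we need directly from a curvature bound.

\subsection*{Organization}

Section \ref{sec:background} fixes notation. Section \ref{sec:example} constructs the examples. Section \ref{sec:stability} proves the stability bound and its sharpness, and Section \ref{sec:rates} applies them to point clouds. The technical lemmas for the stability bound are in the Appendix.

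\section{Background}\label{sec:background}

We refer to \cite{Petersen} for Riemannian geometry and to \cite{GT} for elliptic estimates. We write $A\lesssim B$ or $A=\cO(B)$ when $|A|\leq CB$. Constants depend only on $n$, on $\alpha$, and on cutoff functions that are fixed once and for all. The ball $B_R\subset\bR^n$ has center $0$ and radius $R$, the symbol $\partial$ denotes coordinate derivatives, and $H^s$ is the $L^2$ Sobolev space on $\bR^n$. Repeated tensor indices are summed.

For $0<\alpha<1$, a manifold in $\cM$ belongs to $\cM_\alpha$ if $|\Rm(x)-P\Rm(y)|\leq d(x,y)^\alpha$ whenever $d(x,y)<1$. Here $P$ is parallel transport along the minimizing geodesic.

A \emph{$\delta$-correspondence} between $M$ and $M'$ is a relation $\sim$ in which every point of either manifold has a partner, and such that $|d(x,y)-d'(x',y')|\leq\delta$ whenever $x\sim x'$ and $y\sim y'$. The Gromov--Hausdorff distance is half the infimum of such $\delta$.

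Fix a smooth $\varphi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. We define
\begin{equation}\label{eq:average}
S_r(x):=\frac{\int_M\varphi(d(x,y)/r)\,S(y)\,dV(y)}{\int_M\varphi(d(x,y)/r)\,dV(y)}.
\end{equation}

Let $f_p:=\frac12d(p,\cdot)^2$. Suppose that $|\sec|\leq\kappa$, that $\ell=d(p,y)$ is less than the injectivity radius, and that $\kappa\ell^2$ is small. Then $\nabla f_p(y)=-\exp_y^{-1}p$, and the Jacobi equation gives
\begin{equation}\label{eq:jacobi}
|\nabla^2f_p(y)-g|\lesssim\kappa\ell^2,\qquad|(d\exp_p)_{\exp_p^{-1}y}-P|\lesssim\kappa\ell^2.
\end{equation}

For a symmetric tensor $h$ and a covector field $V$ in coordinates, set
\[
(\cW h)_{ijkl}:=\partial_j\partial_kh_{il}+\partial_i\partial_lh_{jk}-\partial_i\partial_kh_{jl}-\partial_j\partial_lh_{ik},\qquad(DV)_{ij}:=\partial_iV_j+\partial_jV_i.
\]
With a suitable sign convention, the curvature tensor with lower indices is
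\begin{equation}\label{eq:riemann}
\Rm=\tfrac12\cW g+g*\Gamma*\Gamma,
\end{equation}
where the last term is linear in $g$ and quadratic in the Christoffel symbols.

\begin{lemma}\label{lem:torus}
Let $0\leq\alpha<1$. If $\|g-g_0\|_{C^{2,\alpha}(\bT)}$ is sufficiently small, then $(\bT,g)\in\cM_\alpha$.
\end{lemma}
\begin{proof}
The curvature conditions follow from \eqref{eq:riemann}. By Klingenberg's lemma, the injectivity radius is at least the smaller of $\pi$ and half the length of a shortest closed geodesic. A geodesic of length less than $2$ has nearly constant coordinate velocity. The endpoints of its lift are therefore distinct and less than $10$ apart, so it is not closed.
\end{proof}

\section{Hiding scalar curvature via corrugation}\label{sec:example}

Throughout this section, $n\geq3$.

\subsection{The corrugated metric}

Cover $\bT$ by open unit balls $U_1,\dots,U_m$, and choose $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j^2=1$. Identify $U_j$ with a ball in $\bR^n$, choose a point $p_j$ at distance $2$ from its center, and set $\Phi_j(x):=j|x-p_j|$ on $U_j$. Because $n\geq3$, there are smooth orthonormal vector fields $E_j,F_j$ on $U_j$ that are orthogonal to $\nabla\Phi_j$. The tensors $\Xi_j:=j^{-1}\chi_j(E_j\otimes E_j-F_j\otimes F_j)$ satisfy
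\begin{equation}\label{eq:polarization}
\operatorname{tr}\Xi_j=0,\qquad\Xi_j\nabla\Phi_j=0,\qquad\sum_j|\Xi_j|^2|\nabla\Phi_j|^2=2.
\end{equation}

Let $\zeta$ be either the constant $1$ or the function $\varphi(|x|)$. For $0<\lambda\leq1$ and small $a>0$, define
\begin{equation}\label{eq:corrugation}
h:=a\lambda^2\zeta\sum_j\Xi_j\cos(\Phi_j/\lambda),\qquad g:=\exp(h),
\end{equation}
using the matrix exponential. Then $\det g=1$ and $|\partial^k(g-g_0)|\lesssim a\lambda^{2-k}$ for $0\leq k\leq3$. Implicit constants are independent of $a$ and $\lambda$.

\subsection{Geodesic distances}

\begin{lemma}\label{lem:distance}
The metric \eqref{eq:corrugation} satisfies $|d_g-d_0|\lesssim a\lambda^{5/2}$ on $\bT\times\bT$.
\end{lemma}
\begin{proof}
Along a unit-speed line segment in $U_j$, the function $\rho=|x-p_j|$ takes values in $[1,3]$ and satisfies $\ddot\rho=(1-\dot\rho^2)/\rho\geq0$. The segment thus splits into at most three intervals, on each of which either $|\dot\rho|\geq1/2$ or $\ddot\rho\geq1/4$. Van der Corput's first- and second-derivative estimates \cite[Chapter VIII, \S1.2]{Stein} give $|\int b\,e^{i\Phi_j/\lambda}dt|\lesssim\lambda^{1/2}\|b\|_{C^1}$. Hence, along every segment of bounded length in the universal cover,
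\begin{equation}\label{eq:vdc}
\Big|\int h\,dt\Big|\lesssim a\lambda^{5/2},\qquad\Big|\int\partial h\,dt\Big|\lesssim a\lambda^{3/2}.
\end{equation}

Both distances on $\bT$ are realized by lifts a bounded distance apart. It is therefore enough to compare the lifted distances between $x$ and $y=x+\ell v$, where $|v|=1$ and $\ell\lesssim1$. The straight segment has $g$-length $\ell+\frac12\int h(v,v)\,dt+\cO(a^2\lambda^4)$, which gives the upper bound.

For the lower bound, define
\[
F(x+tv+z):=t+\frac12\int_0^th_{x+sv+z}(v,v)\,ds\qquad(z\perp v)
\]
on a ball of bounded radius about $x$ that contains a minimizing $g$-geodesic to $y$. We have $\partial_tF=1+\frac12h(v,v)$, and $|\partial_zF|\lesssim a\lambda^{3/2}$ by \eqref{eq:vdc}. Therefore
\[
|dF|_g^2=\big(1+\tfrac12h(v,v)\big)^2\big(1-h(v,v)\big)+\cO(a^2\lambda^3)=1+\cO(a^2\lambda^3).
\]
It follows that $d_g(x,y)\geq F(y)-F(x)-Ca^2\lambda^3\geq\ell-C'a\lambda^{5/2}$.
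\end{proof}

\subsection{Scalar curvature}

A \emph{phase} is one of the functions $\Phi_j$, $\Phi_j+\Phi_l$, or $\Phi_j-\Phi_l$, where $j\neq l$ in the last case. Because $|\nabla\Phi_j|=j$, every phase $\Psi$ satisfies $|\nabla\Psi|\geq1$. An \emph{oscillatory sum} is a function $\operatorname{Re}\sum_\Psi b_\Psi e^{i\Psi/\lambda}$ in which each $b_\Psi$ is supported in a fixed compact subset of the domain of $\Psi$ and has derivatives of each order bounded independently of $a$ and $\lambda$.

\begin{lemma}\label{lem:scalar}
There is an oscillatory sum $\Omega$ such that the scalar curvature of \eqref{eq:corrugation} is
\[
S=-\tfrac14a^2\lambda^2\zeta^2+a\lambda\,\Omega+\cO(a^2\lambda^3).
\]
Moreover, $|S|\lesssim a\lambda$ and $|\partial S|\lesssim a$.
\end{lemma}
\begin{proof}
When $\det g=1$, we have $\Gamma^k_{ik}=0$ and $g^{ij}\Gamma^k_{ij}=-\partial_lg^{kl}$, so $S=-\partial_k\partial_lg^{kl}+g^{ij}\Gamma^k_{il}\Gamma^l_{jk}$. Expanding in $h$ yields
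\[
S=\partial_k\partial_lh_{kl}-\tfrac12\partial_k\partial_l(h^2)_{kl}-\tfrac14|\partial h|^2+\tfrac12\partial_lh_{ik}\,\partial_kh_{il}+\cO(a^3\lambda^4).
\]
By \eqref{eq:polarization}, differentiating the cosine contributes nothing to $\partial_lh_{kl}$. The linear term is thus $a\lambda$ times an oscillatory sum.

In the three quadratic terms, write the cosines as sums of exponentials. The products whose phases do not cancel form $a^2\lambda^2$ times an oscillatory sum. The remaining products pair $e^{i\Phi_j/\lambda}$ with $e^{-i\Phi_j/\lambda}$. Up to $\cO(a^2\lambda^3)$, their contributions to the three terms are
\[
0,\qquad-\tfrac18a^2\lambda^2\zeta^2\sum_j|\Xi_j|^2|\nabla\Phi_j|^2,\qquad\tfrac14a^2\lambda^2\zeta^2\sum_j|\Xi_j\nabla\Phi_j|^2.
\]
Now \eqref{eq:polarization} gives the formula and the bound on $|S|$. Finally, the linear term has derivative $\cO(a)$. All other terms are at least quadratic in $h$ and contain two derivatives in total, so their derivative is $\cO(a^2\lambda)$.
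\end{proof}

\subsection{Making the scalar curvature constant}

We remove the oscillation with a conformal change. The identity $\sum_j\chi_j^2=1$ is essential here. It makes the non-oscillating part of $S$ constant to leading order, so the conformal factor is too close to $1$ to spoil Lemma \ref{lem:distance}.

\begin{theorem}\label{thm:example}
Let $n\geq3$ and $0\leq\alpha<1/2$. For every sufficiently small $\delta>0$, there is a metric on $\bT$ that belongs to $\cM_\alpha$, has volume form $dx$, has all distances within $\delta$ of $d_0$, and has constant scalar curvature at most $-c\,\delta^{\tau(\alpha)}$, where $c=c(n,\alpha)>0$.
\end{theorem}
\begin{proof}
In \eqref{eq:corrugation}, take $\zeta=1$, $\lambda^{5/2+\alpha}=\delta$, and $a=a_0\lambda^\alpha$, where $a_0$ is a small constant.

\emph{Step 1: an approximate solution.} For each term $be^{i\Psi/\lambda}$ of $\Omega$, set
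\[
z_0:=-\frac{b}{|\nabla\Psi|^2},\qquad z_1:=\frac{i(2\nabla\Psi\cdot\nabla z_0+z_0\Delta\Psi)}{|\nabla\Psi|^2},
\]
where $\Delta$ is the flat Laplacian. Then $\Delta\big(\lambda^2(z_0+\lambda z_1)e^{i\Psi/\lambda}\big)=be^{i\Psi/\lambda}+\cO(\lambda^2)$. Summing, we obtain a function $Z$ with $\Delta Z=a\lambda\Omega+\cO(a\lambda^3)$ and $|\partial^kZ|\lesssim a\lambda^{3-k}$ for $k\leq2$. Because $\Delta_gZ=\partial_i(g^{ij}\partial_jZ)=\Delta Z+\cO(a^2\lambda^3)$, Lemma \ref{lem:scalar} shows that $S$ and its mean $\bar S$ satisfy
\begin{equation}\label{eq:mean}
\bar S=-\tfrac14a^2\lambda^2+\cO(a\lambda^3),\qquad S-\bar S=\Delta_gZ+\cO(a\lambda^3).
\end{equation}

\emph{Step 2: the conformal factor.} Let $c_n=4(n-1)/(n-2)$ and $p=(n+2)/(n-2)$. The metric $(1+w)^{4/(n-2)}g$ has constant scalar curvature $\sigma$ if
\begin{equation}\label{eq:yamabe}
c_n\Delta_gw=S(1+w)-\sigma(1+w)^p.
\end{equation}
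Let $\mathcal G$ be the inverse of $c_n\Delta_g$ on functions of mean zero. The coefficients are uniformly elliptic and uniformly bounded in $C^2$. The Poincar\'e inequality and the $L^q$ elliptic estimates therefore give $\|\mathcal Gf\|_{C^1}\lesssim\|f\|_\infty$. For continuous $w$ with $\|w\|_\infty\leq1/2$, define
\[
\sigma(w):=\frac{\int S(1+w)\,dx}{\int(1+w)^p\,dx},\qquad\mathcal T(w):=\mathcal G\big(S(1+w)-\sigma(w)(1+w)^p\big).
\]
Both maps have Lipschitz constant $\cO(\|S\|_\infty)=\cO(a\lambda)$ in the supremum norm. By \eqref{eq:mean}, $\mathcal T(0)=\mathcal G(S-\bar S)=\cO(a\lambda^3)$. The contraction principle gives a fixed point $w$ with
\[
\|w\|_\infty\lesssim a\lambda^3,\qquad\|w\|_{C^1}\lesssim a\lambda,\qquad\sigma:=\sigma(w)=-\tfrac14a^2\lambda^2+\cO(a\lambda^3).
\]
It solves \eqref{eq:yamabe} and is smooth by elliptic regularity. Lemma \ref{lem:scalar} gives $\|S\|_{C^{1/2}}\lesssim a\lambda^{1/2}$, so Schauder estimates give $\|w\|_{C^{2,1/2}}\lesssim a\lambda^{1/2}$.

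Set $g_1:=\beta(1+w)^{4/(n-2)}g$, with the constant $\beta=1+\cO(a\lambda^3)$ chosen so that $g_1$ and $g_0$ have equal volume. Then $\|g_1-g_0\|_{C^{2,\alpha}}\lesssim a\lambda^{-\alpha}=a_0$, so $(\bT,g_1)\in\cM_\alpha$ when $a_0$ is small. Lemma \ref{lem:distance} gives $|d_{g_1}-d_0|\lesssim a\lambda^{5/2}$.

\emph{Step 3: the volume form.} We use Moser's method \cite{Moser}. Write $dV_{g_1}=(1+f)dx$, where $f$ has mean zero and $\|f\|_\infty\lesssim a\lambda^3$. Let $Y:=\nabla\Delta^{-1}f$, so that $\|Y\|_\infty\lesssim a\lambda^3$. The flow $\Theta_t$ of $-Y/(1+tf)$ satisfies $\frac{d}{dt}\Theta_t^*((1+tf)dx)=0$. Thus $\Theta_1^*g_1$ has volume form $dx$. Because $\Theta_1$ moves points by $\cO(a\lambda^3)$, the distances of $\Theta_1^*g_1$ differ from $d_0$ by $\cO(a\lambda^{5/2})=\cO(a_0\delta)$. This is at most $\delta$ when $a_0$ is small.

With $a_0$ fixed, $\lambda/a\to0$ as $\delta\to0$. For small $\delta$, the scalar curvature $\sigma/\beta$ is therefore at most $-a^2\lambda^2/8=-a_0^2\delta^{\tau(\alpha)}/8$.
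\end{proof}

\section{Stability}\label{sec:stability}

In this section, $n\geq2$ and $r_0>0$ is a sufficiently small constant.

\begin{theorem}[Stability]\label{thm:stability}
Suppose that $M,M'\in\cM$ have a $\delta$-correspondence. If $o\sim o'$ and $0<r\leq r_0$, then
\[
|S_r(o)-S_r'(o')|\lesssim\frac{\delta}{r^3}+\frac{\delta^{4/5}}{r^{2/5}}.
\]
\end{theorem}

Because $|S|$ and $|S'|$ are at most $n(n-1)$, we may assume that $\delta\leq r^3$. We divide all distances by $r$ and call the result the \emph{normalized setting}. Both manifolds then have $|\sec|\leq\kappa$ and injectivity radius at least $1/r_0\geq1000$, and they have an $\eps$-correspondence, where
\[
\kappa:=r^2,\qquad\eps:=\delta/r\leq\kappa.
\]
Fix $\chi\in C_c^\infty(B_3)$ with $\chi=1$ on $B_2$. We prove the following proposition in the Appendix.

\begin{proposition}\label{prop:decomposition}
In the normalized setting, there are smooth charts centered at $o$ and $o'$ whose images contain $B_{40}$ and in which the metrics $g,g'$ and their difference $h:=g'-g$ have the following properties.
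\begin{enumerate}
\item On $B_{40}$, we have $|g-g_0|+|\partial g|+|\cW g|\lesssim\kappa$, and likewise for $g'$.
\item If $y\in M$ has coordinates $z\in B_{40}$, then each partner of $y$ is within $\cO(\eps)$ of the point of $M'$ with coordinates $z$. In particular, $|d-d'|\lesssim\eps$ on $B_{40}\times B_{40}$.
\item We have $|h|^2\lesssim\eps$ on $B_5$ and $\|\chi h\|_{H^{-1}}\lesssim\eps$.
\item There are smooth $k$ and $V$ on $\bR^n$ such that $h=k+DV$ on $B_{3/2}$ and
\[
\|V\|_{L^2}\lesssim\eps,\qquad\|k\|_{H^{-1/2}}\lesssim\eps,\qquad\|k\|_{H^2}\lesssim\kappa.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
By interpolation,
\begin{equation}\label{eq:interpolation}
\|k\|_{L^2}\leq\|k\|_{H^{-1/2}}^{4/5}\|k\|_{H^2}^{1/5}\lesssim\eps^{4/5}\kappa^{1/5}.
\end{equation}
For $0\leq t\leq1$, let $g^t:=g+th$, and mark its geometric quantities with a subscript $t$. By part (1) and \eqref{eq:riemann}, its Christoffel symbols and curvature are $\cO(\kappa)$. For $\psi\in C_c^\infty(B_{3/2})$, the first-variation formula for scalar curvature gives
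\[
\frac{d}{dt}\int\psi S_t\,dV_t=\int\big\langle\nabla_t^2\psi-(\Delta_t\psi)g^t-\psi(\Ric_t-\tfrac12S_tg^t),\,h\big\rangle_t\,dV_t=:\int A_t^{ij}h_{ij}\,dx.
\]
The Ricci and contracted Bianchi identities show that the tensor paired with $h$ has $g^t$-divergence $\frac12S_t\,d\psi$. In coordinates, this implies that $|\partial_jA_t^{ij}|\lesssim\kappa\|\psi\|_{C^2}$. Substituting $h=k+DV$ and integrating by parts in the second term, we obtain
\begin{equation}\label{eq:variation}
\int\psi S'\,dV'-\int\psi S\,dV=\int_0^1\!\!\int A_t^{ij}k_{ij}\,dx\,dt+\cO(\eps\|\psi\|_{C^2}).
\end{equation}

Now take $\psi=\varphi(d(o,\cdot))$ and $\psi_0=\varphi(|x|)$. The function $f_o-|x|^2/2$ vanishes to first order at $0$, and its second derivatives are $\cO(\kappa)$ by \eqref{eq:jacobi}. Hence $\|\psi-\psi_0\|_{C^2}\lesssim\kappa$, and
\[
A_t=\partial^2\psi_0-(\Delta\psi_0)g_0+\cO(\kappa).
\]
The first two terms form a fixed test function, so
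\[
\Big|\int A_t^{ij}k_{ij}\,dx\Big|\lesssim\|k\|_{H^{-1/2}}+\kappa\|k\|_{L^2}\lesssim\eps+\kappa^{6/5}\eps^{4/5}.
\]
By part (2), $\varphi(d'(o',\cdot))=\psi+\cO(\eps)$. The two numerators in \eqref{eq:average} therefore differ by $\cO(\eps+\kappa^{6/5}\eps^{4/5})$. The denominators are bounded below, and by part (3) they differ by
\[
\tfrac12\int\psi\,g^{ij}h_{ij}\,dV+\cO(\eps)=\cO(\eps).
\]
Returning to the original scale multiplies curvature by $r^{-2}$, and
\[
r^{-2}(\eps+\kappa^{6/5}\eps^{4/5})=\delta/r^3+\delta^{4/5}/r^{2/5}.\qedhere
\]
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\geq3$, $0<r\leq r_0$, and $0<\delta\leq r^3$. There is a metric on $\bT$ that belongs to $\cM$, has all distances within $\delta$ of $d_0$, and satisfies $|S_r(0)|\gtrsim\delta/r^3+\delta^{4/5}/r^{2/5}$.
\end{theorem}
\begin{proof}
Suppose that $g$ is uniformly close to $g_0$ and equals $g_0$ outside $B_1$. Define $\tilde g$ by $\tilde g_{ij}(x)=g_{ij}(x/r)$ on $B_r$ and $\tilde g=g_0$ elsewhere. Then
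\[
S_r^{\tilde g}(0)=r^{-2}S_1^g(0),\qquad\|\tilde g-g_0\|_{C^2}\leq r^{-2}\|g-g_0\|_{C^2},\qquad\sup|d_{\tilde g}-d_0|\leq r\sup|d_g-d_0|.
\]
The last inequality holds by scaling for pairs in $\overline{B_r}$. For other pairs, take a minimizer for one metric and replace the part between its first and last visits to $\overline{B_r}$ with a minimizer for the other. Below, we fix a small constant $a_0$ and then decrease $r_0$ if necessary.

\emph{Case 1: $\delta/r^3\geq\delta^{4/5}/r^{2/5}$.} Let $b=a_0\delta/r\leq a_0r^2$, $\psi_0=\varphi(|x|)$, and $g=e^{2b\Delta\psi_0}g_0$. Both $\|g-g_0\|_{C^2}$ and $|d_g-d_0|$ are $\cO(b)$. Thus $\tilde g$ belongs to $\cM$ by Lemma \ref{lem:torus}, and its distances are within $\delta$ of $d_0$. Because $S=-2(n-1)b\Delta^2\psi_0+\cO(b^2)$, the numerator of $S_1^g(0)$ is $-2(n-1)b\int(\Delta\psi_0)^2dx+\cO(b^2)$. Hence $|S_r^{\tilde g}(0)|\gtrsim a_0\delta/r^3$.

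\emph{Case 2: $\delta/r^3<\delta^{4/5}/r^{2/5}$.} Let $g$ be the metric \eqref{eq:corrugation} with $\zeta=\psi_0$, $a=a_0r^2$, and $\lambda^{5/2}=\delta/r^3$. The hypothesis of this case says that $\lambda<r^4$. By Lemmas \ref{lem:torus} and \ref{lem:distance}, $\tilde g$ belongs to $\cM$ and its distances are within $\delta$ of $d_0$. We have $\varphi(d_g(0,\cdot))=\psi_0+\cO(a\lambda^{5/2})$, and two integrations by parts give $\int\psi_0\Omega\,dx=\cO(\lambda^2)$. By Lemma \ref{lem:scalar}, the numerator of $S_1^g(0)$ is
\[
-\tfrac14a^2\lambda^2\int\psi_0^3\,dx+\cO(a\lambda^3).
\]
The first term dominates because $\lambda/a<r_0^2/a_0$. Hence $|S_r^{\tilde g}(0)|\gtrsim a^2\lambda^2/r^2=a_0^2\delta^{4/5}/r^{2/5}$.
\end{proof}

\begin{corollary}\label{cor:total}
If $M,M'\in\cM$ have a $\delta$-correspondence with $\delta\leq r_0^3$, then
\[
\Big|\int_MS\,dV-\int_{M'}S'\,dV'\Big|\lesssim\vol(M)\,\delta^{4/5}.
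\]
For $n\geq3$, the exponent cannot be increased.
\end{corollary}
\begin{proof}
Normalize with $r=r_0$. Choose a maximal $\frac14$-separated set $\{o_i\}\subset M$ and partners $o_i'$. By volume comparison, there are $\cO(\vol(M))$ such points, and each ball of radius $3$ contains $\cO(1)$ of them. Set $\psi_i:=\varphi(d(o_i,\cdot))/\sum_j\varphi(d(o_j,\cdot))$, and define $\psi_i'$ on $M'$ in the same way. The denominators are at least $1$, and both families are partitions of unity. In the charts at $o_i$ and $o_i'$, we have $\|\psi_i\|_{C^2}\lesssim1$ and $|\psi_i-\psi_i'|\lesssim\eps$. Equations \eqref{eq:interpolation} and \eqref{eq:variation} give $\int\psi_i'S'dV'-\int\psi_iS\,dV=\cO(\eps^{4/5})$, and we sum over $i$. The last assertion follows from Theorem \ref{thm:example} with $\alpha=0$.
\end{proof}

\begin{proposition}\label{prop:holder}
Let $0<\alpha<1$ and $\delta\leq r_0^3$. If $M,M'\in\cM_\alpha$ have a $\delta$-correspondence and $o\sim o'$, then $|S_{r_0}(o)-S'_{r_0}(o')|$ is $\cO(\delta^{\tau(\alpha)})$ for $\alpha\neq1/2$ and $\cO(\delta\log(1/\delta))$ for $\alpha=1/2$.
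\end{proposition}
\begin{proof}
In the proof of Theorem \ref{thm:stability}, every error other than $\int A_t^{ij}k_{ij}$ is $\cO(\eps)$. Let $f_{[m]}$ be the part of $f$ with frequencies $2^{m-1}\leq|\eta|<2^m$ (or $|\eta|<1$ when $m=0$). Lemma \ref{lem:holder} and \eqref{eq:riemann} show that the compactly supported tensor $A_t$ is bounded in $C^\alpha$, so $\|(A_t)_{[m]}\|_{L^2}\lesssim2^{-m\alpha}$. The same lemma gives $\|k_{[m]}\|_{L^2}\lesssim2^{-m(2+\alpha)}$. Using also $\|k\|_{H^{-1/2}}\lesssim\eps$, we obtain
\[
\Big|\int A_t^{ij}k_{ij}\,dx\Big|\lesssim\sum_{m\geq0}2^{-m\alpha}\min\{\eps2^{m/2},2^{-m(2+\alpha)}\}.
\]
Split the sum where $2^{-m(5/2+\alpha)}=\eps$. It is $\cO(\eps^{(2+2\alpha)/(5/2+\alpha)})$ for $\alpha<1/2$, $\cO(\eps\log(1/\eps))$ for $\alpha=1/2$, and $\cO(\eps)$ for $\alpha>1/2$.
\end{proof}

\section{Optimal rates for point clouds}\label{sec:rates}

We call a finite distance matrix $\hat d$ a \emph{$\delta$-observation} of $M$ if there are points $x_1,\dots,x_N\in M$ such that every point of $M$ is within $\delta$ of some $x_i$ and $|\hat d_{ij}-d(x_i,x_j)|\leq\delta$ for all $i,j$. An independent sample from a density that is bounded below has the first property with probability tending to $1$ as $N\to\infty$. An \emph{estimator} is any real-valued function $\hat S$ of the distance matrix; it may depend on $n$, $\alpha$, and $\delta$.

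\begin{theorem}\label{thm:minimax}
Let $n\geq3$ and $\alpha\in[0,1)\setminus\{1/2\}$. For all sufficiently small $\delta>0$,
\[
\delta^{\tau(\alpha)}\lesssim\inf_{\hat S}\,\sup_{M,\hat d}|\hat S(\hat d)-S_M|\lesssim\delta^{\tau(\alpha)},
\]
where $M$ ranges over the manifolds in $\cM_\alpha$ with constant scalar curvature $S_M$, and $\hat d$ ranges over the $\delta$-observations of $M$.
\end{theorem}
\begin{proof}
For the upper bound, choose any $M'$ in the class of which $\hat d$ is a $\delta$-observation, with points $x_i'$, and set $\hat S(\hat d):=S_{M'}$. Declare $x\sim x'$ if $d(x,x_i)\leq\delta$ and $d'(x',x_i')\leq\delta$ for some $i$. This is a $6\delta$-correspondence. Because $S_{r_0}=S$ when $S$ is constant, Theorem \ref{thm:stability} and Proposition \ref{prop:holder} give the bound.

For the lower bound, we use two metrics on one manifold whose distances differ by at most $\delta$. For $\alpha<1/2$, take $g_0$ and the metric of Theorem \ref{thm:example}. For $\alpha>1/2$, take the round spheres of radii $1$ and $1+\delta/\pi$. The distance matrix of a sufficiently dense finite set in the first metric is a $\delta$-observation of both. On one of them, $\hat S$ errs by at least half the difference of the scalar curvatures.
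\end{proof}

\begin{remark}
For $\alpha<1/2$, the two tori have the same uniform measure and the same density $10^{-n}$. Suppose that we draw $N$ uniform points and report their flat distances together with this density. For every $N$, any estimator, randomized or not, errs by at least a constant times $\delta^{\tau(\alpha)}$ with probability at least $1/2$ on one of the two tori.
\end{remark}

We now compare this with the quadratic fit of \cite{HB}. With infinitely many points, the exact density, and a continuum of radii in $[0,r]$, that estimator is
\[
\hat S^{\mathrm{fit}}_r(x)=-\frac{30(n+2)}{r^5}\int_0^rt^2\big(y(t)-1\big)dt,\qquad y(t):=\frac{\vol\{z\mid\hat d(x,z)\leq t\}}{v_nt^n},
\]
where $v_n$ is the volume of the Euclidean unit ball.

\begin{proposition}\label{prop:fit}
For all sufficiently small $r$ and $\delta$, there are a manifold of constant curvature in $\cM$ and a metric $\hat d$ with $|\hat d-d|\leq\delta$ for which $|\hat S^{\mathrm{fit}}_r-S|\gtrsim\delta^{2/5}$.
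\end{proposition}
\begin{proof}
If $r\geq\delta^{1/5}$, take the unit sphere with $\hat d=d$. The coefficient of $t^4$ in $y(t)$ is $n(n-1)(5n-7)/(360(n+4))\neq0$, so the error is of order $r^2$. If $r<\delta^{1/5}$, take the flat torus and add $\delta$ to every nonzero distance. Then $y(t)=(1-\delta/t)_+^n$, so $1-y(t)\geq\min\{1,\delta/t\}$. The error is at least a constant times $\min\{r^{-2},\delta/r^3\}\geq\delta^{2/5}$.
\end{proof}

\section{Conclusions}

We have found the exact order of sensitivity of averaged scalar curvature to additive distance errors on manifolds of bounded geometry in dimensions $n\geq3$. Variation of $S$ is not the only obstacle to accurate estimation. Small ripples in the metric can shift a constant scalar curvature by $\delta^{4/5}$ while moving distances by only $\delta$, and nothing in the class can shift it further.

Several questions remain open. The estimator in Theorem \ref{thm:minimax} selects an arbitrary manifold that is consistent with the data, and we do not know an efficient algorithm with the same guarantee. We have not optimized the number of sample points. At $\alpha=1/2$, our upper bound exceeds the lower bound from round spheres by a logarithm. Finally, our errors are worst-case, as in \cite{HB}; independent random errors can be averaged and pose a different problem.

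\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

This appendix contains the proof of Proposition \ref{prop:decomposition} and the regularity lemma used in Proposition \ref{prop:holder}. We work in the normalized setting. Let $UM$ be the unit tangent bundle of $M$ with its Liouville measure. We write $v\mapsto v_t$ for the geodesic flow, which preserves this measure, and $\cX$ for its generator.

\begin{lemma}\label{lem:chart}
There are charts that satisfy parts (1) and (2) of Proposition \ref{prop:decomposition}.
\end{lemma}
\begin{proof}
Choose an orthonormal basis $e_1,\dots,e_n$ of $T_oM$, let $p_i=\exp_oe_i$, and choose $p_i'\sim p_i$. Define
\[
L_i:=f_o-f_{p_i}+f_{p_i}(o),
\]
and define $L_i'$ on $M'$ by the same formula with $o'$ and $p_i'$. By \eqref{eq:jacobi}, these functions have Hessian $\cO(\kappa)$ on the balls of radius $50$ about $o$ and $o'$. Their gradients at the centers are $e_i$ and $e_i':=\exp_{o'}^{-1}p_i'$. The correspondence and \eqref{eq:jacobi} give $|e_i'|=1+\cO(\kappa)$ and $|e_i'-e_j'|=\sqrt2+\cO(\kappa)$ for $i\neq j$.

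Both families of gradients are thus orthonormal and parallel along radial geodesics, up to $\cO(\kappa)$. By \eqref{eq:jacobi}, the differential of $L\circ\exp_o$ is within $\cO(\kappa)$ of a fixed linear isometry on the ball of radius $50$. Hence $L$ is a chart whose image contains $B_{40}$, and the same holds for $L'$. In the chart $L$, we have $g^{ij}=\langle\nabla L_i,\nabla L_j\rangle$ and $\Gamma^i_{jl}=-(\nabla^2L_i)_{jl}$, and likewise for $L'$. Together with \eqref{eq:riemann}, this proves part (1). If $y\sim y'$ and $L(y)\in B_{40}$, then $y'$ lies in the domain of $L'$ and the defining formulas give $|L(y)-L'(y')|\lesssim\eps$. This proves part (2).
\end{proof}

\begin{lemma}\label{lem:transport}
Over $B_3$, there are smooth functions $u_0,q_0$ on $UM$ such that
\[
h(v,v)=\cX u_0(v)+q_0(v),\qquad|u_0|+|q_0|\lesssim\eps.
\]
Moreover, part (3) of Proposition \ref{prop:decomposition} holds.
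\end{lemma}
\begin{proof}
Let $\gamma\colon[0,\ell]\to B_5$ be a unit-speed $g$-geodesic with $\ell\leq1$, and extend it backward to $p=\gamma(-1)$. Set $\rho=d(p,\cdot)$, $\rho'=d'(p,\cdot)$, and $w=\rho'-\rho$. On the ball of radius $1/2$ about $\gamma(t)$, we have $|w|\lesssim\eps$, and $|\partial^2w|\lesssim1$ by \eqref{eq:jacobi}. Taylor's formula with step $\sqrt\eps$ gives $|dw|\lesssim\sqrt\eps$ at $\gamma(t)$.

At that point, let $v=\dot\gamma(t)=\nabla^g\rho$ and $v'=\nabla^{g'}\rho'$. Then $|v-v'|\lesssim|h|+\sqrt\eps$. Because $|v|_g=|v'|_{g'}=1$ and $g'(v,v')=1+dw(v)$, we have the identity
\begin{equation}\label{eq:eikonal}
h(v,v)=2\,dw(v)+|v-v'|_{g'}^2.
\end{equation}
Every unit vector over $B_5$ arises in this way, so $|h|\lesssim\sqrt\eps+|h|^2$ there. Since $|h|\lesssim\kappa$ is small, it follows that $|h|^2\lesssim\eps$. The last term of \eqref{eq:eikonal} is therefore $\cO(\eps)$, and integration gives $|\int_0^\ell h(\dot\gamma,\dot\gamma)\,dt|\lesssim\eps$. We may thus take
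\[
u_0(v):=-\int_0^1\!\!\int_0^sh(v_t,v_t)\,dt\,ds,\qquad q_0(v):=\int_0^1h(v_t,v_t)\,dt.
\]

Finally, let $T$ be a smooth symmetric tensor in $H^1$. The pairing $(b,h)\mapsto\int_{U_xM}b(v,v)h(v,v)\,dv$ is an inner product on symmetric matrices that depends smoothly on the matrix $g(x)$. There is therefore a tensor $b$ supported in $B_3$, with $\|b\|_{H^1}\lesssim\|T\|_{H^1}$, such that
\[
\int\chi T^{ij}h_{ij}\,dx=\int_{UM}b(v,v)h(v,v)=\int_{UM}\big(b(v,v)q_0-(\nabla_vb)(v,v)u_0\big).
\]
The right-hand side is $\cO(\eps\|T\|_{H^1})$.
\end{proof}

The next lemma gains half a derivative over part (3) for tensors with small divergence. We write $(\dv k)_i=\partial_jk_{ij}$.

\begin{lemma}\label{lem:ray}
Let $k$ be a smooth symmetric tensor with compact support in $B_2$. Suppose that $k(v,v)=\cX u+q$ on $UM$, where $u$ and $q$ are smooth and supported over $B_2$. Then
\[
\|k\|_{H^{-1/2}}\lesssim\|u\|_{L^2}+\|q\|_{L^2}+\|k\|_{H^{-1}}+\|\dv k\|_{H^{-1}}.
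\]
\end{lemma}
\begin{proof}
Let $\xi_{xy}:=\exp_x^{-1}y$, and consider the quadratic form
\[
Q(k):=\iint\frac{k_x(\xi_{xy},\xi_{xy})\,k_y(\xi_{yx},\xi_{yx})}{d(x,y)^{n+3}}\,dV(x)\,dV(y).
\]
Let $Q_0$ be the same form for the Euclidean metric. The usual normal operator has an extra Jacobian factor in its kernel. We leave it out because we cannot control all of its derivatives.

\emph{Step 1: $|Q(k)|\lesssim(\|u\|_{L^2}+\|q\|_{L^2})^2$.} Along the geodesic with initial velocity $v$, use a parallel orthonormal frame of the normal bundle. Let $J(s,t)$ solve the Jacobi equation $\partial_t^2J+R(t)J=0$ with $J(s,s)=0$ and $\partial_tJ(s,s)=I$. For $|s|,|t|\leq10$, we have $|J|\lesssim|t-s|$. Also $|\partial_sJ|\lesssim1$, because $\partial_sJ$ solves the same equation with initial data $(-I,0)$. Differentiating
\[
E(s,t):=J(s,t)-(t-s)I=-\int_s^t(t-\sigma)R(\sigma)J(s,\sigma)\,d\sigma
\]
gives $|\partial_s^i\partial_t^jE|\lesssim|t-s|^{3-i-j}$ for $i,j\in\{0,1\}$; no derivative falls on $R$. The smooth function $\theta_v(s,t):=\det(J(s,t)/(t-s))$ therefore satisfies
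\begin{equation}\label{eq:theta}
|\partial_s^i\partial_t^j\theta_v|\lesssim1\qquad\text{for }i,j\in\{0,1\}.
\end{equation}

Set $f(v):=k(v,v)$. In polar coordinates about $x$, we have $dV(y)=t^{n-1}\theta_v(0,t)\,dt\,dv$. Using the symmetry $(v,t)\mapsto(-v,-t)$, we obtain
\[
2Q(k)=\int_{UM}\int_{-5}^5\theta_v(0,t)f(v)f(v_t)\,dt\,dv.
\]
The vectors $v_s$ and $v_t$ cannot both lie over $B_2$ when $5\leq|t-s|\leq11$, because geodesics of that length are minimizing. Fix $\beta\in C_c^\infty(0,1)$ with integral $1$. Invariance of the Liouville measure gives
\[
2Q(k)=\int_{UM}\int_0^1\!\!\int_{-10}^{10}\beta(s)\theta_v(s,t)f(v_s)f(v_t)\,dt\,ds\,dv.
\]
Substitute $f(v_t)=\frac{d}{dt}u(v_t)+q(v_t)$, do the same for $f(v_s)$, and integrate by parts at most once in each variable. There are no boundary terms. Now \eqref{eq:theta} and the Cauchy--Schwarz inequality on $UM$ complete Step 1.

\emph{Step 2: $|Q(k)-Q_0(k)|\lesssim\kappa\|k\|_{H^{-1/2}}^2$.} Let $K$ and $K_0$ be the kernels of the two forms with respect to $dx\,dy$. Let $\mathcal R$ be the symmetric operator with kernel $\chi(x)\chi(y)(K-K_0)$. It suffices to show that
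\begin{equation}\label{eq:operator}
\|\mathcal R\|_{L^2\to H^1}\lesssim\kappa.
\end{equation}
Duality then gives the same bound from $H^{-1}$ to $L^2$, and interpolation gives it from $H^{-1/2}$ to $H^{1/2}$.

Write $z=y-x$. The covariant derivative of $\xi_{xy}$ in $x$ is $-\nabla^2f_y$, and its derivative in $y$ is $(d\exp_x)^{-1}$. In coordinates, $\Gamma=\cO(\kappa)$ and $P=I+\cO(\kappa|z|)$. Thus \eqref{eq:jacobi} gives
\begin{equation}\label{eq:log}
|\partial_{x,y}(\xi_{xy}-z)|\lesssim\kappa|z|,\qquad|\xi_{xy}-z|\lesssim\kappa|z|^2.
\end{equation}
We have $K=F(g(x),g(y),\xi_{xy},\xi_{yx})$, where
\[
F(G,\tilde G,\xi,\tilde\xi):=\frac{(\det G\det\tilde G)^{1/2}}{G(\xi,\xi)^{(n+3)/2}}\;\xi\otimes\xi\otimes\tilde\xi\otimes\tilde\xi
\]
is smooth for $\xi\neq0$ and homogeneous of degree $1-n$ in $(\xi,\tilde\xi)$. Set $K^G(z):=F(G,G,z,-z)$, so that $K_0=K^I$. By \eqref{eq:log}, the bound $|\partial g|\lesssim\kappa$, and the mean value theorem,
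\[
|K-K^{g(x)}(z)|\lesssim\kappa|z|^{2-n},\qquad\big|\partial_x\big(K-K^{g(x)}(z)\big)\big|\lesssim\kappa|z|^{1-n}.
\]
The first bound shows that the distributional derivative has no term on the diagonal. Both bounds are locally integrable, so Schur's test gives \eqref{eq:operator} for this part of the kernel.

It remains to treat $K^{g(x)}-K^I$. Let $T_G$ be convolution with $K^G$ times a fixed cutoff that equals $1$ on $B_6$, where $G$ ranges over a fixed small ball $\mathcal U$ of symmetric matrices about $I$. A smoothly truncated kernel that is homogeneous of degree $1-n$ and smooth away from $0$ has Fourier transform $\cO((1+|\eta|)^{-1})$. Hence $T_G$ and each of its $G$-derivatives are bounded from $L^2$ to $H^1$, uniformly on $\mathcal U$. For a smooth compactly supported tensor $b$, set
\[
m(x):=\sup_{G\in\mathcal U}\big(|\partial_GT_Gb(x)|+|\partial_G\partial_xT_Gb(x)|\big).
\]
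The Sobolev inequality in the variable $G$, followed by integration in $x$, gives $\|m\|_{L^2}\lesssim\|b\|_{L^2}$. Because $|g-I|+|\partial g|\lesssim\kappa$, the function $x\mapsto(T_{g(x)}b-T_Ib)(x)$ and its first derivatives are $\cO(\kappa\,m(x))$ on $B_3$. This proves \eqref{eq:operator}.

\emph{Step 3: the Euclidean form.} Let $\Pi$ be the orthogonal projection onto $\eta^\perp$. Polar coordinates and Plancherel's theorem on each hyperplane $v^\perp$ give
\begin{align*}
Q_0(k)&=\frac12\int_{|v|=1}\int_{v^\perp}\Big|\int_\bR k_{x+tv}(v,v)\,dt\Big|^2dx\,dv\\
&=c\int_{\bR^n}\frac1{|\eta|}\int_{|v|=1,\;v\perp\eta}|\hat k(\eta)(v,v)|^2\,dv\,d\eta\;\gtrsim\;\int_{\bR^n}\frac{|\Pi\hat k(\eta)\Pi|^2}{|\eta|}\,d\eta.
\end{align*}
Applying $|\hat k|^2\leq|\Pi\hat k\Pi|^2+2|\hat k\eta|^2/|\eta|^2$ for $|\eta|\geq1$, we find that
\[
\|k\|_{H^{-1/2}}^2\lesssim Q_0(k)+\|k\|_{H^{-1}}^2+\|\dv k\|_{H^{-1}}^2.
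\]
We insert Steps 1 and 2 and absorb the term $\cO(\kappa\|k\|^2_{H^{-1/2}})$, which is possible because $\kappa\leq r_0^2$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decomposition}]
By Lemmas \ref{lem:chart} and \ref{lem:transport}, only part (4) remains. Let $H:=\chi h$ and $\omega:=\eta/|\eta|$. Define $\hat V(\eta):=0$ for $|\eta|<1$ and
\[
\hat V(\eta):=-\frac{i}{|\eta|}\Big(\hat H\omega-\tfrac12\hat H(\omega,\omega)\,\omega\Big)\qquad\text{for }|\eta|\geq1.
\]
Then $V$ is real and smooth. The tensor $k_0:=H-DV$ has Fourier transform $\Pi\hat H\Pi$ for $|\eta|\geq1$ and $\hat H$ for $|\eta|<1$. Part (3) gives
\[
\|V\|_{L^2}+\|k_0\|_{H^{-1}}+\|\dv k_0\|_{L^2}\lesssim\eps.
\]
Contracting the $j$ and $k$ indices of $\widehat{\cW H}$ with $\omega$, and the other two with vectors in $\eta^\perp$, shows that
\begin{equation}\label{eq:venant}
|\eta|^2|\Pi\hat H\Pi|\lesssim|\widehat{\cW H}|.
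\end{equation}
By part (1), $|H|+|\cW H|\lesssim\kappa$. Hence $\|k_0\|_{H^2}\lesssim\kappa$.

Fix $\tilde\chi\in C_c^\infty(B_2)$ with $\tilde\chi=1$ on $B_{3/2}$, and set $k:=\tilde\chi k_0$. Then $h=k+DV$ on $B_{3/2}$, $\|k\|_{H^2}\lesssim\kappa$, and $\|k\|_{H^{-1}}+\|\dv k\|_{H^{-1}}\lesssim\eps$. The geodesic equation gives $DV(v,v)=2\cX(V_iv^i)+2V_i\Gamma^i_{jl}v^jv^l$. By Lemma \ref{lem:transport}, we have $k(v,v)=\cX u+q$ with
\[
u=\tilde\chi(u_0-2V_iv^i),\qquad q=\tilde\chi(q_0-2V_i\Gamma^i_{jl}v^jv^l)-(\cX\tilde\chi)(u_0-2V_iv^i).
\]
Both functions are $\cO(\eps)$ in $L^2$, so Lemma \ref{lem:ray} gives $\|k\|_{H^{-1/2}}\lesssim\eps$.
\end{proof}

\begin{lemma}\label{lem:holder}
Suppose that $r=r_0$ and that, before normalization, $M,M'\in\cM_\alpha$ with $0<\alpha<1$. Then $\partial g$, $\partial g'$, $\cW g$, $\cW g'$, and $\partial^2f_o$ are bounded in $C^\alpha(B_3)$, and $\|k_{[m]}\|_{L^2}\lesssim2^{-m(2+\alpha)}$.
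\end{lemma}
\begin{proof}
The Christoffel symbols are bounded, so the coordinate components of $\Rm$ are bounded in $C^\alpha(B_{20})$. Fix $p\in B_2$ and an orthonormal basis of $T_pM$. For $z\in T_pM$ with $|z|\leq10$, let $E_z(t)$ be the resulting parallel frame along $\gamma_z(t)=\exp_p(tz)$, where $0\leq t\leq1$. The covariant derivative of $E_z(t)$ with respect to $z$ is an integral along $\gamma_z$ of curvature applied to $\dot\gamma_z$, a bounded Jacobi field, and the frame. It is therefore bounded. Thus $\gamma_z(t)$ and the coordinate components of $E_z(t)$ are uniformly Lipschitz in $z$.

The velocity $\dot\gamma_z$ has components $z$ in this frame. Hence the matrix $R_z(t)$ of $\Rm(\cdot,\dot\gamma_z)\dot\gamma_z$ is $\alpha$-H\"older in $z$, uniformly in $t$. In the same frame, $\nabla^2f_p(\exp_pz)=\dot J(1)J(1)^{-1}$, where $\ddot J+R_zJ=0$, $J(0)=0$, and $\dot J(0)=I$. Since $J(1)=I+\cO(\kappa)$, Gr\"onwall's inequality shows that $\nabla^2f_p$ is bounded in $C^\alpha(B_3)$. The same is then true of $\Gamma^i=-\nabla^2L_i$, of $\partial g$, of $\partial^2f_o$, and, by \eqref{eq:riemann}, of $\cW g$. The argument for $g'$ is identical.

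It follows that the compactly supported tensor $\cW H$ is bounded in $C^\alpha$, so $\|(\cW H)_{[m]}\|_{L^2}\lesssim2^{-m\alpha}$. By \eqref{eq:venant}, $\sup_m2^{m(2+\alpha)}\|(k_0)_{[m]}\|_{L^2}\lesssim1$. This supremum is the norm of the Besov space $B^{2+\alpha}_{2,\infty}$, on which multiplication by $\tilde\chi$ is bounded. The estimate for $k$ follows.
\end{proof}

\end{document}
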